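\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\XX}{{\mathfrak X}}
\newcommand{\UU}{{\mathcal U}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bc}{{\mathbf c}}
\newcommand{\bn}{{\mathbf n}}
\newcommand{\bg}{{\mathbf g}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\I}{{\mathbf I}}
\newcommand{\J}{{\mathbf J}}
\newcommand{\V}{{\mathbf V}}
\newcommand{\bGamma}{{\mathbf\Gamma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\E}[1]{{\mathbb E}\!\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An Elementary Proof of the Performance Bound for Estimating Finite Rate of Innovation Signals}
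\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the estimation of a finite rate of innovation (FRI) signal in continuous-time white Gaussian noise. Ben-Haim, Michaeli, and Eldar showed that for a signal with $K$ degrees of freedom and noise level $\sigma_c^2$, every unbiased estimator has mean-squared error at least $K\sigma_c^2$, however the signal is sampled. We prove this theorem at full strength by expanding a single square. The argument is a form of the classical test-point method, with the test points placed along orthonormal tangent directions. It uses no Fisher information, no matrix or operator inequality, and no differentiation under an integral sign, and the only density it needs is that of a scalar Gaussian. The same square, with different weights, yields the bound for sampled measurements.
\end{abstract}

\section{Introduction}
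\label{se:intro}

Sampling theory asks how much of an analog signal survives its conversion into a list of numbers. The answer is especially favorable for signals with a finite rate of innovation (FRI), such as pulse streams, which are described by finitely many parameters per unit time. Without noise, many of these signals can be recovered exactly from about one sample per parameter \cite{vetterli02}.

Noise which enters before the sampler sets a limit that no sampling rate can overcome. Ben-Haim, Michaeli, and Eldar quantified this limit \cite[Th.~2]{bme}: if a signal segment depends on $K$ parameters and the noise level is $\sigma_c^2$, then the mean-squared error (MSE) of an unbiased estimator is at least $K\sigma_c^2$. This is the central result of their paper, against which particular sampling schemes are measured. They derive it from a Cram\'er--Rao bound (CRB) for Hilbert-valued estimators, whose proof involves covariance operators, an operator Schur complement, and dominated convergence. The regularity of the white noise likelihood and the formula for its Fisher information matrix (FIM) are imported from \cite[Example~I.7.3]{ibragimov81}. Our goal is a self-contained proof which needs none of these steps.

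Related bounds have been obtained in two ways. The first is to differentiate the likelihood. In Euclidean space, Do and Lozano \cite[eq.~(46)]{do26} recently obtained the analogue of $K\sigma_c^2$ for arbitrary constraint sets from a Schur complement lemma, and constrained bounds have also been derived by norm minimization \cite{shi11}. In continuous time, Privault and R\'eveillac \cite{privault08} used the Girsanov density to bound the error in estimating a drift. Arguments of this kind must assume or justify an interchange of derivative and expectation.

The second way, due to Barankin \cite{barankin49}, Hammersley \cite{hammersley50}, and Chapman and Robbins \cite{chapman51}, avoids the interchange by comparing the true parameter with finitely many test points. The works closest to ours follow this route in finite dimensions. Gorman and Hero \cite{gorman90} obtain the constrained CRB as a limit of test-point bounds, and Jung et al.\ \cite[Sec.~III-B]{jung11} do so for sparse vectors in white Gaussian noise. Both start from a matrix inequality containing the pseudoinverse of the covariance matrix of the likelihood ratios. Test-point bounds have also been applied one coordinate at a time, for example in \cite{chaudhuri24}.

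We borrow the test-point idea from these works, and our contribution is only the arrangement of the proof. We choose the test signals so that they approach the true signal along orthonormal directions, and attach each likelihood ratio to its own direction. The correlations between the ratios then drop out, and the theorem follows from one identity between real numbers. Each test signal displaces the noise along a single line, so working in continuous time requires no additional machinery.

Section~\ref{se:setting} fixes the model, and Section~\ref{se:summary} outlines the results. The one lemma we need is proved in Section~\ref{se:math}. It is applied to continuous-time measurements in Section~\ref{se:cont}, and the argument is adapted to samples in Section~\ref{se:sampled}.

\section{Definitions}
\label{se:setting}

\subsection{Notation}

Vectors and matrices are set in boldface, and $A^*$ is the adjoint of an operator $A$. We write $L_2$ for the space of real square-integrable functions on $[0,T_0]$, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. Results of \cite{bme} are numbered as in its arXiv version.

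\subsection{Setting}

The unknown signal belongs to a family
\begin{equation}
\XX=\{h_\bth\in L_2:\bth\in\Theta\},
\end{equation}
where $\Theta\subseteq\RR^K$ is open. We fix the true signal $x=h_\bth$ and make one assumption, which consists of conditions P6 and P7 of \cite{bme} at this point alone.
\begin{itemize}
\item[(A)] The map $h$ is Fr\'echet differentiable at $\bth$, and its derivative $D:\RR^K\to L_2$ is injective.
\end{itemize}
The range of $D$ is the $K$-dimensional tangent space $\UU$.

The measurement is $y=x+w$, where $w$ is white Gaussian noise of level $\sigma_c^2>0$. As in \cite{bme}, this is shorthand for the continuous path
\begin{equation}\label{eq:path}
t\mapsto\int_0^t x(\tau)\,d\tau+\sigma_c b(t),\qquad t\in[0,T_0],
\end{equation}
where $b$ is a standard Wiener process. The variables $\ip{w}{f}=\sigma_c\int f\,db$ are zero-mean and jointly Gaussian, with\footnote{Complex signals are covered by identifying $\mathbb C$ with $\RR^2$ and taking the real part of the inner product. The proofs are unchanged, with $\sigma_c^2$ denoting the noise level in each of the two real components.}
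\begin{equation}\label{eq:cov}
\E{\ip{w}{f}\ip{w}{g}}=\sigma_c^2\ip{f}{g}.
\end{equation}

An estimator $\hat x$ is a measurable map from paths to $L_2$, and
$\MSE(\hat x,x)=\E{\|\hat x(x+w)-x\|^2}$. It is unbiased if
\begin{equation}\label{eq:unbiased}
\E{\ip{\hat x(x'+w)}{u}}=\ip{x'}{u}
\end{equation}
for all $x'\in\XX$ and $u\in L_2$. The finite-variance estimators of \cite{bme}, which are unbiased at almost every time $t$, satisfy \eqref{eq:unbiased} by Fubini's theorem.

\section{Summary of Main Results}
\label{se:summary}

Let $\eta=\hat x-x$ be the estimation error. For any random function $Z$ of finite mean energy,
\begin{equation}\label{eq:square}
\begin{split}
0&\le\E{\|\eta-Z\|^2}\\
&=\MSE(\hat x,x)-2\,\E{\ip{\eta}{Z}}+\E{\|Z\|^2}.
\end{split}
\end{equation}
We exhibit a $Z$ for which unbiasedness gives the middle term exactly and a scalar Gaussian integral gives the last. This proves the bound $K\sigma_c^2$ (Theorem~\ref{th:cont}). The whole argument consists of Lemma~\ref{le:shift} and the proof in Section~\ref{se:cont}.

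The remaining material is supplementary. Reweighting $Z$ gives the sampled bound \cite[Th.~3]{bme}. The other two theorems of \cite{bme}, the general CRB and the optimal choice of kernels, also follow from expanding a square. We record these standard arguments in the appendices; neither is used in the main proof.

\section{Mathematical Prerequisites: Shifting White Noise}
\label{se:math}

We need to know how an expectation changes when a function $d$ is added to the signal. The answer is the formula of Cameron and Martin \cite{cameron44}, which we prove by the usual reduction to one dimension.

\begin{lemma}\label{le:shift}
For $d\in L_2$, let
\begin{equation}
\ell_d=\exp\left(\frac{\ip{w}{d}}{\sigma_c^2}-\frac{\|d\|^2}{2\sigma_c^2}\right)-1.
\end{equation}
Then
\begin{equation}\label{eq:var}
\E{\ell_d^2}=e^{\|d\|^2/\sigma_c^2}-1.
\end{equation}
Moreover, if $F$ is a real measurable function such that $F(x+w)$ and $F(x+d+w)$ are integrable, then
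\begin{equation}\label{eq:shift}
\E{F(x+d+w)-F(x+w)}=\E{F(x+w)\,\ell_d}.
\end{equation}
\end{lemma}

\begin{proof}
Write $d=a\sigma_c\varphi$ with $\|\varphi\|=1$, and let $\xi=\ip{w}{\varphi}/\sigma_c$. Then $\xi$ is standard normal and $1+\ell_d=e^{a\xi-a^2/2}$. This variable has mean $1$ and second moment $e^{a^2}$, which gives \eqref{eq:var}.

Next, define the process $r$ by $b(t)=\xi\int_0^t\varphi+r(t)$. By \eqref{eq:cov}, $\E{\xi b(t)}=\int_0^t\varphi$. Hence $r$ is uncorrelated with $\xi$ and, by joint Gaussianity, independent of it. In \eqref{eq:path}, adding $d$ to $x$ is the same as replacing $\xi$ by $\xi+a$ while keeping $r$ fixed. The $N(a,1)$ density at $\xi$ is $e^{a\xi-a^2/2}$ times the $N(0,1)$ density. Integrating first over $\xi$ and then over $r$ therefore gives
\[
\E{F(x+d+w)}=\E{F(x+w)(1+\ell_d)}
\]
for $F\ge0$. Applying this to the positive and negative parts of $F$ yields \eqref{eq:shift}.
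\end{proof}

\section{Bound for Continuous-Time Measurements}
\label{se:cont}

\begin{theorem}[{\cite[Th.~2]{bme}}]\label{th:cont}
Under assumption (A), every unbiased estimator satisfies
\begin{equation}\label{eq:main}
\MSE(\hat x,x)\ge K\sigma_c^2.
\end{equation}
\end{theorem}

In other words, the error per unit time is at least $\sigma_c^2$ times $K/T_0$, the rate of innovation of the segment.

Our choice of $Z$ is guided by the geometric interpretation in \cite{bme}, according to which $K\sigma_c^2$ is the energy of the noise projected onto $\UU$. In an orthonormal basis of $\UU$, this projection is $\sum_k\ip{w}{u_k}u_k$. If $d$ is close to $\eps u_k$ with $\eps$ small, then $\sigma_c^2\ell_d/\eps$ resembles the coefficient $\ip{w}{u_k}$. We use the former in place of the latter, because its correlation with the error is known exactly whenever $x+d\in\XX$. The resemblance is only motivation and is not used below.

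\begin{proof}[Proof of Theorem~\ref{th:cont}]
We may assume that the MSE is finite. Let $\eta=\hat x(x+w)-x$. Choose $\bv_1,\ldots,\bv_K\in\RR^K$ such that the functions $u_k=D\bv_k$ are orthonormal, and for small $\eps>0$ put
\begin{equation}\label{eq:dk}
d_k=h_{\bth+\eps\bv_k}-h_\bth.
\end{equation}
Then $x+d_k\in\XX$, and $d_k/\eps\to u_k$ in $L_2$ as $\eps\to0$.

Apply \eqref{eq:shift} to $F=\ip{\hat x(\cdot)-x}{u_k}$. Since $\hat x$ is unbiased at both $x+d_k$ and $x$,
\begin{equation}\label{eq:cross}
\E{\ip{\eta}{u_k}\,\ell_{d_k}}=\ip{d_k}{u_k}.
\end{equation}
By orthonormality, \eqref{eq:cross}, and \eqref{eq:var},
\begin{align}
0&\le\E{\Big\|\eta-\frac{\sigma_c^2}{\eps}\sum_{k=1}^K\ell_{d_k}u_k\Big\|^2}\notag\\
&=\MSE(\hat x,x)-2\sigma_c^2\sum_{k=1}^K\frac{\ip{d_k}{u_k}}{\eps}\notag\\
&\qquad+\sigma_c^4\sum_{k=1}^K\frac{e^{\|d_k\|^2/\sigma_c^2}-1}{\eps^2}.
\label{eq:key}
\end{align}
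As $\eps\to0$, the right-hand side tends to $\MSE(\hat x,x)-2K\sigma_c^2+K\sigma_c^2$, which proves \eqref{eq:main}.
\end{proof}

To illustrate \eqref{eq:key}, let us determine when the bound is attained. If $\XX\subseteq x+\UU$, then the estimator $x+\sum_k\ip{y-x}{u_k}u_k$ is unbiased and has MSE $K\sigma_c^2$, as observed for subspaces in \cite{bme}. Conversely, suppose that an unbiased estimator has MSE $K\sigma_c^2$ at $x$. By \eqref{eq:key}, $\eta$ is a mean-square limit of $\UU$-valued variables, so $\hat x\in x+\UU$ almost surely. Applying \eqref{eq:shift} to the indicator of $\{\hat x\notin x+\UU\}$ shows that the same is true under every other signal, and \eqref{eq:unbiased} then gives $\XX\subseteq x+\UU$. Thus the bound can be attained at $x$ exactly when $\XX$ lies in its affine tangent space at $x$. This is an instance of the classical link between efficient estimators and exponential families.

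\section{Bound for Sampled Measurements}
\label{se:sampled}

Suppose now that the estimator sees only the vector $\bc$ of samples
\begin{equation}
c_n=\ip{y}{s_n}+\nu_n,\qquad n=1,\ldots,N,
\end{equation}
where $s_n\in L_2$ and the $\nu_n$ are $N(0,\sigma_d^2)$ variables independent of one another and of $w$. Let $S:\RR^N\to L_2$ send the $n$th unit vector to $s_n$. Then $\bc$ is Gaussian with mean $S^*x$ and covariance $\bGamma=\sigma_c^2S^*S+\sigma_d^2\I_N$. In this section either noise level may vanish, provided that $\bGamma$ is invertible.

\begin{theorem}[{\cite[Th.~3]{bme}}]\label{th:sampled}
Under assumption (A), the FIM of $\bc$ is $\J=D^*S\bGamma^{-1}S^*D$. If no nonzero element of $\UU$ is orthogonal to all the kernels $s_n$, then $\J$ is invertible, and every unbiased estimator based on $\bc$ satisfies
\begin{equation}\label{eq:trace}
\MSE(\hat x,x)\ge\Tr(D^*D\,\J^{-1}).
\end{equation}
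\end{theorem}

\begin{proof}
With $A=\bGamma^{-1/2}S^*$, we have $\bGamma^{-1/2}\bc=Ax+\bn$, where $\bn\sim N({\mathbf 0},\I_N)$. The gradient of the log-likelihood is $(AD)^*\bn$, whose covariance is $\J$. The condition on the kernels says that $A$ is injective on $\UU$, so $\J$ is invertible.

Choose the orthonormal basis $u_k=D\bv_k$ of $\UU$ so as to diagonalize the quadratic form $\|Au\|^2$, and let $\gamma_k=\|Au_k\|^2>0$. The matrix $\V=(\bv_1,\ldots,\bv_K)$ satisfies $\V^*D^*D\V=\I_K$ and $\V^*\J\V=\diag(\gamma_k)$. Hence the trace in \eqref{eq:trace} equals $\sum_k1/\gamma_k$.

Dividing the $N(Ad,\I_N)$ density by the $N({\mathbf 0},\I_N)$ density shows that \eqref{eq:shift} holds for functions of $\bc$ if we redefine
\[
\ell_d=e^{\bn^*Ad-\|Ad\|^2/2}-1,
\]
for which $\E{\ell_d^2}=e^{\|Ad\|^2}-1$. With $d_k$ as in \eqref{eq:dk}, identity \eqref{eq:cross} follows as before. Taking $Z=\sum_k\ell_{d_k}u_k/(\eps\gamma_k)$ in \eqref{eq:square}, we obtain
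\[
\MSE(\hat x,x)\ge\sum_{k=1}^K\left(\frac{2\ip{d_k}{u_k}}{\eps\gamma_k}-\frac{e^{\|Ad_k\|^2}-1}{\eps^2\gamma_k^2}\right).
\]
The $k$th term tends to $1/\gamma_k$ as $\eps\to0$.
\end{proof}

\section{Conclusion}

We derived the bound $K\sigma_c^2$ by comparing the true signal with $K$ nearby signals, one for each direction of an orthonormal tangent basis. Each comparison is a one-dimensional Gaussian shift and accounts for an error of $\sigma_c^2$, and orthogonality makes these errors add. Every expectation is evaluated before the limit is taken, so no regularity of the likelihood has to be checked.

\appendices

\section{The CRB for General Parameter Spaces}

The abstract bound of \cite{bme} follows from \eqref{eq:square} by the classical choice of $Z$ as a linear function of the score. The hypotheses below are implied by conditions P1--P6 of \cite{bme} and the finite-energy condition used there, with $\mu=P_{\bth_0}$.

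\begin{theorem}[{\cite[Th.~1]{bme}}]
Let $h$ map $\Theta$ into a separable Hilbert space $\HH$, with derivative $D$ at $\bth$. Let the measurement have densities $p_\bth$ with respect to a probability measure $\mu$, which are differentiable in $\bth$ and have a common support. Suppose that for some $q\in L_2(\mu)$,
\[
|p_{\bth+\eps\be_i}-p_\bth|\le\eps q
\]
for all standard unit vectors $\be_i$ and all small $\eps>0$. Let $\bg=\nabla_\bth\log p_\bth$, and assume that $\J=\E{\bg\bg^*}$ is finite and invertible. Then \eqref{eq:trace} holds for every unbiased estimator with $\int\|\hat x\|^2d\mu<\infty$.
\end{theorem}

\begin{proof}
We may assume that the MSE is finite. We may also regard $\HH$ as a real space: since $\J^{-1}$ is real and symmetric, the trace depends only on the real part of $D^*D$. For $\eta=\hat x-h_\bth$ and $u\in\HH$, unbiasedness gives
\[
\int\ip{\eta}{u}\frac{p_{\bth+\eps\be_i}-p_\bth}{\eps}\,d\mu
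=\frac{\ip{h_{\bth+\eps\be_i}-h_\bth}{u}}{\eps}.
\]
The integrand is dominated by the integrable function $\|u\|\,\|\eta\|\,q$, so in the limit $\E{\ip{\eta}{u}g_i}=\ip{D\be_i}{u}$. Now let $Z=D\J^{-1}\bg$. Taking $u=D\J^{-1}\be_i$ and summing over $i$ gives $\E{\ip{\eta}{Z}}=\Tr(D^*D\,\J^{-1})$. Since $\E{\bg\bg^*}=\J$, the quantity $\E{\|Z\|^2}$ has the same value, and \eqref{eq:square} yields the bound.
\end{proof}

\section{Optimal Sampling Kernels}

Here $x$ is a random process, possibly complex, with a continuous autocorrelation function, and $w$ is any white noise of level $\sigma_c^2>0$ uncorrelated with $x$. We use the complex inner product, with $\E{|\ip{w}{f}|^2}=\sigma_c^2\|f\|^2$. Let $R$ be the autocorrelation operator of $x$. Take an orthonormal basis of eigenfunctions $\psi_k$ of $R$, numbered so that the eigenvalues satisfy $\lambda_1\ge\cdots\ge\lambda_N\ge\lambda_k$ for $k>N$. The proof below combines the usual completion of the square for reduced-rank filters (cf.\ \cite{yamashita96,hua98}) with the argument for Fan's maximum principle \cite{fan49}.

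\begin{theorem}[{\cite[Th.~4]{bme}}]
Among the estimators $\hat x=\sum_{n=1}^N\ip{y}{s_n}v_n$ with square-integrable $s_n$ and $v_n$, the MSE averaged over $x$ and $w$ is minimized by
\begin{equation}\label{eq:klt}
\hat x=\sum_{n=1}^N\frac{\lambda_n}{\lambda_n+\sigma_c^2}\ip{y}{\psi_n}\psi_n.
\end{equation}
\end{theorem}

\begin{proof}
By rewriting $\hat x$ in an orthonormal basis of an $N$-dimensional space containing the $v_n$, we may assume that the $v_n$ are orthonormal. With $C=R+\sigma_c^2I$, the MSE minus $\E{\|x\|^2}$ then equals
\begin{align*}
&\sum_n\big(\ip{Cs_n}{s_n}-2\,\mathrm{Re}\,\ip{Rv_n}{s_n}\big)\\
&\qquad=\sum_n\|C^{1/2}s_n-C^{-1/2}Rv_n\|^2-\sum_k m_k\alpha_k,
\end{align*}
where $m_k=\lambda_k^2/(\lambda_k+\sigma_c^2)$ and $\alpha_k=\sum_n|\ip{v_n}{\psi_k}|^2$. We have $0\le\alpha_k\le1$ and $\sum_k\alpha_k=N$, and $m_k$ increases with $\lambda_k$. Hence
\[
\sum_k m_k\alpha_k=Nm_N+\sum_k(m_k-m_N)\alpha_k\le\sum_{k=1}^N m_k.
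\]
The choice $v_n=\psi_n$, $s_n=C^{-1}R\psi_n$ gives equality here and makes every square vanish. This is the estimator \eqref{eq:klt}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{vetterli02}
M.~Vetterli, P.~Marziliano, and T.~Blu, ``Sampling signals with finite rate of innovation,'' \emph{IEEE Trans. Signal Process.}, vol.~50, no.~6, pp.~1417--1428, 2002.

\bibitem{bme}
Z.~Ben-Haim, T.~Michaeli, and Y.~C. Eldar, ``Performance bounds and design criteria for estimating finite rate of innovation signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~8, pp.~4993--5015, 2012; arXiv:1009.2221.

\bibitem{ibragimov81}
I.~A. Ibragimov and R.~Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}. New York: Springer, 1981.

\bibitem{do26}
H.~Do and A.~Lozano, ``Cramer-Rao bound for arbitrarily constrained sets,'' arXiv:2601.19539, 2026.

\bibitem{shi11}
Z.~Shi, J.~Zhou, L.~Hu, and J.~Li, ``A new derivation of constrained Cram\'er--Rao bound via norm minimization,'' \emph{IEEE Trans. Signal Process.}, vol.~59, 2011, doi:10.1109/TSP.2010.2104147.

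\bibitem{privault08}
N.~Privault and A.~R\'eveillac, ``Stein estimation for the drift of Gaussian processes using the Malliavin calculus,'' \emph{Ann. Statist.}, vol.~36, no.~5, 2008; arXiv:0811.1153.

\bibitem{barankin49}
E.~W. Barankin, ``Locally best unbiased estimates,'' \emph{Ann. Math. Statist.}, vol.~20, no.~4, pp.~477--501, 1949.

\bibitem{hammersley50}
J.~M. Hammersley, ``On estimating restricted parameters,'' \emph{J. Roy. Statist. Soc. B}, vol.~12, no.~2, pp.~192--240, 1950.

\bibitem{chapman51}
D.~G. Chapman and H.~Robbins, ``Minimum variance estimation without regularity assumptions,'' \emph{Ann. Math. Statist.}, vol.~22, no.~4, pp.~581--586, 1951.

\bibitem{gorman90}
J.~D. Gorman and A.~O. Hero, ``Lower bounds for parametric estimation with constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~6, pp.~1285--1301, 1990.

\bibitem{jung11}
A.~Jung, Z.~Ben-Haim, F.~Hlawatsch, and Y.~C. Eldar, ``Unbiased estimation of a sparse vector in white Gaussian noise,'' arXiv:1005.5697, 2010.

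\bibitem{chaudhuri24}
K.~Chaudhuri, C.~Guo, L.~van~der Maaten, S.~Mahloujifar, and M.~Tygert, ``Guarantees of confidentiality via Hammersley-Chapman-Robbins bounds,'' arXiv:2404.02866, 2024.

\bibitem{cameron44}
R.~H. Cameron and W.~T. Martin, ``Transformations of Wiener integrals under translations,'' \emph{Ann. of Math.}, vol.~45, no.~2, pp.~386--396, 1944.

\bibitem{yamashita96}
Y.~Yamashita and H.~Ogawa, ``Relative Karhunen--Lo\`eve transform,'' \emph{IEEE Trans. Signal Process.}, vol.~44, no.~2, pp.~371--378, 1996.

\bibitem{hua98}
Y.~Hua and W.~Liu, ``Generalized Karhunen--Lo\`eve transform,'' \emph{IEEE Signal Process. Lett.}, vol.~5, no.~6, pp.~141--142, 1998.

\bibitem{fan49}
K.~Fan, ``On a theorem of Weyl concerning eigenvalues of linear transformations I,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~35, no.~11, pp.~652--655, 1949.

\end{thebibliography}

\end{document}
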